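\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\Pi}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Cone}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\vvvert}{|\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{When is the Lanczos method for matrix functions near-optimal independently of the condition number?}
\author{Claude}
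\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\vec{A}$ be Hermitian positive definite.
We determine when the Lanczos approximation to $f(\vec{A})\vec{b}$ is within a factor of the best Krylov approximation that does not depend on $\vec{A}$, $\vec{b}$, or the iteration $m$.
For every completely monotone $f$ and every $s\geq0$, we find the exact worst-case factor in the $(\vec{A}+s\vec{I})$-norm.
For $f(z)=z^{-\gamma}$ with $\gamma>0$, the factor in the $\vec{A}$-norm is finite exactly when $\gamma\geq1/2$, and is then at most $\max\{\gamma,1/\gamma\}^{1/2}$.
Conversely, let $f$ be real-analytic on $(0,\infty)$ and not a polynomial.
If a constant factor holds in \emph{any} norm, which may depend on $f$ and $\vec{A}$ but not on $\vec{b}$ or $m$, then $f$ is completely monotone up to a sign and an additive constant, and a constant factor also holds in an $(\vec{A}+s\vec{I})$-norm.
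Finally, for $\log z$ and for $z^{-\gamma}$ with $-1<\gamma<1/2$, $\gamma\neq0$, no deterministic Krylov method using a fixed number of products achieves a constant factor in any norm induced by a fixed function of $\vec{A}$.
\end{abstract}

\section{Introduction}

Let $\vec{A}\in\C^{n\times n}$ be Hermitian positive definite, let $\vec{b}\in\C^n$, and let $f:(0,\infty)\to\R$.
Many computations reduce to evaluating $f(\vec{A})\vec{b}$.
The powers $f(z)=z^{-\gamma}$ alone account for linear systems ($\gamma=1$), sampling a Gaussian with precision matrix $\vec{A}$ ($\gamma=1/2$), and fractional elliptic equations.
The survey \cite{survey} describes these and other applications.

The standard algorithm for large problems is the Lanczos method for matrix functions (Lanczos-FA) \cite{dk89,saad92}.
Write $\Pol_k$ for the polynomials of degree at most $k$, and let the columns of $\vec{V}_m$ be an orthonormal basis of the Krylov subspace
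\[
\Kry_m := \{p(\vec{A})\vec{b} : p\in\Pol_{m-1}\}.
\]
The $m$-th iterate is
\[
\vec{f}_m := \vec{V}_m f(\vec{T}_m)\vec{V}_m^*\vec{b},
\qquad
\vec{T}_m := \vec{V}_m^*\vec{A}\vec{V}_m .
\]
We assume exact arithmetic throughout.

For $f(z)=1/z$ this is the Conjugate Gradient method (CG), and $\vec{f}_m$ is the best approximation from $\Kry_m$ in the energy norm $\|\vec{x}\|_{\vec{A}}=(\vec{x}^*\vec{A}\vec{x})^{1/2}$ \cite{hs52}.
The convergence theory of CG rests on this fact, which holds however ill-conditioned $\vec{A}$ is.
This paper asks which other functions have such a norm, if we accept the loss of a constant factor.

\subsection{Near-optimality of Lanczos-FA}

Following \cite{cp26}, we measure the quality of $\vec{f}_m$ in a norm $\vvvert\cdot\vvvert$ by
\[
C(f,\vec{A},\vec{b},m,\vvvert\cdot\vvvert)
:= \frac{\vvvert f(\vec{A})\vec{b}-\vec{f}_m\vvvert}{\min_{\vec{x}\in\Kry_m}\vvvert f(\vec{A})\vec{b}-\vec{x}\vvvert},
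\]
where $0/0$ is read as $1$.
This ratio is usually small in experiments \cite{acgmm24}, but the known bounds grow with the condition number $\kappa=\kappa(\vec{A})$ or with $\|\vec{A}\|_2$.
This is true of the results for the exponential in \cite{dgk98} and for rational functions in \cite{acgmm24}.
It is also true for the Stieltjes functions
\begin{equation}\label{eq:stieltjes}
f(z)=\int_{[0,\infty)}\frac{\mathrm{d}\mu(t)}{z+t},
\qquad \mu\geq0,
\end{equation}
for which Schweitzer \cite{sch25} obtained the factor $1+\kappa^2$ in the Euclidean norm.
Chen and Persson recently found the sharp form of that result.

\begin{theorem*}[{\cite[Theorems 1 and 2]{cp26}}]
If $f(z)$ or $f(z)/z$ is a Stieltjes function and $\alpha\in\R$, then
\[
C(f,\vec{A},\vec{b},m,\|\cdot\|_{\vec{A}^\alpha})\leq \tfrac12\big(\kappa^{E/2}+\kappa^{-E/2}\big),
\qquad E=\max\{\alpha,1-\alpha\}.
\]
No smaller constant is valid for the whole class.
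\end{theorem*}

They ask whether a change of norm can remove $\kappa$, and their lower bound shows that no $\vec{A}^\alpha$-norm does so for all Stieltjes functions at once.
However, their hard instances use the functions $1/(z+s)$, and for each of these Lanczos-FA is exactly optimal in the $(\vec{A}+s\vec{I})$-norm.
The question therefore remains open when $f$ is given and the norm is chosen to suit it, as it is for CG.
For rational functions one can change the algorithm to gain optimality in a norm built from the denominator \cite{cgmm23}, but that construction has no counterpart for fractional powers or the logarithm.

\subsection{Our results}

Let $\CM$ be the set of nonzero completely monotone functions on $(0,\infty)$ that vanish at infinity.
By Bernstein's theorem \cite[Chapter IV]{widder}, these are the convergent integrals
\begin{equation}\label{eq:cm}
f(z)=\int_{(0,\infty)} e^{-tz}\dd\sigma(t)
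\end{equation}
with $\sigma$ a nonzero positive measure.
The class contains the nonzero Stieltjes functions, all negative powers, and $e^{-z}$.
For $\tau\geq0$, translating the measure gives the function
\[
(S_\tau f)(z):=\int_{(\tau,\infty)} e^{-(t-\tau)z}\dd\sigma(t).
\]
For $s\geq0$, we measure how far a zero-free function $F$ is from a multiple of $1/(z+s)$ by
\begin{equation}\label{eq:D}
D_s(F;x,\theta):=\frac{|(\theta+s)F(\theta)-(x+s)F(x)|}{|F(x)|\sqrt{(x+s)(\theta-x)}},
\qquad
\delta_s(F):=\sup_{0<x<\theta}D_s(F;x,\theta),
\end{equation}
and we put $\delta_s(0):=0$.
Finally, let
\[
\Delta_s(f):=\sup_{\tau\geq0}\delta_s(S_\tau f),
\qquad
C^\star_s(f):=\sup_{\vec{A},\vec{b},m}C(f,\vec{A},\vec{b},m,\|\cdot\|_{\vec{A}+s\vec{I}}).
\]
The last supremum is over Hermitian positive definite matrices of every size and condition number, all vectors, and all $m\geq1$.
Our first theorem, proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, evaluates it.

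\begin{theorem}\label{thm:exact}
For every $f\in\CM$ and $s\geq0$,
\[
C^\star_s(f)=\sqrt{1+\Delta_s(f)^2},
\]
where both sides may be infinite.
\end{theorem}

For powers and for Stieltjes functions, the supremum over $\tau$ can be removed.

\begin{corollary}\label{cor:examples}
\leavevmode
\begin{enumerate}
\item For every $\gamma>0$,
\[
C^\star_0(z^{-\gamma})^2=1+\sup_{r>1}\frac{(r^{1-\gamma}-1)^2}{r-1}.
\]
This is infinite if $\gamma<1/2$, and at most $\max\{\gamma,1/\gamma\}$ if $\gamma\geq1/2$.
\item If $f\neq0$ is a Stieltjes function \eqref{eq:stieltjes} and $0\leq s\leq\min\operatorname{supp}\mu$, then $\Delta_s(f)=\delta_s(f)$ and
\[
Q_s(f)\leq C^\star_s(f)\leq\sqrt{1+Q_s(f)^2},
\qquad
Q_s(f):=\sup_{0<x<\theta}\frac{\sqrt{\theta+s}\,f(\theta)}{\sqrt{x+s}\,f(x)}.
\]
\end{enumerate}
\end{corollary}

\noindent
For example, the $\vec{A}$-norm error of Lanczos-FA for $\vec{A}^{-2}\vec{b}$ never exceeds the optimal error by more than the factor $\sqrt5/2\approx1.12$.
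The factor is at most $\sqrt2$ for every Stieltjes function with $\sqrt{z}f(z)$ nonincreasing, where the bound of \cite{cp26} in the same norm is about $\sqrt\kappa/2$.

\begin{remark}
For $\gamma\geq1/2$, Corollary~\ref{cor:examples} extends the minimax bound of CG to
\[
\frac{\|\vec{A}^{-\gamma}\vec{b}-\vec{f}_m\|_{\vec{A}}}{\|\vec{A}^{-\gamma}\vec{b}\|_{\vec{A}}}
\leq \max\{\gamma,1/\gamma\}^{1/2}\min_{p\in\Pol_{m-1}}\ \max_{\lambda\in\operatorname{spec}(\vec{A})}|1-\lambda^\gamma p(\lambda)|.
\]
By equivalence of norms, it also gives the Euclidean factor $\sqrt{\gamma\kappa}$ for $\gamma\geq1$.
This is the growth observed numerically for integer $\gamma$ in \cite[\S4.1]{acgmm24}.
\end{remark}

Theorem~\ref{thm:exact} treats one class of functions and one family of norms.
Our second theorem, proved in Section~\ref{sec:norms}, shows that among non-polynomial analytic functions both restrictions cost nothing.

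\begin{theorem}\label{thm:class}
Let $f:(0,\infty)\to\R$ be real-analytic and not a polynomial, and let $1+s$ be the radius of convergence of its Taylor series at $z=1$.
The following are equivalent.
\begin{enumerate}
\item[(a)] There is $K<\infty$ such that every Hermitian positive definite $\vec{A}$ has a norm $\vvvert\cdot\vvvert$ with $C(f,\vec{A},\vec{b},m,\vvvert\cdot\vvvert)\leq K$ for all $\vec{b}$ and all $m\geq1$.
\item[(b)] $0\leq s<\infty$, and $f=c\pm \tilde f$ with $c\in\R$, $\tilde f\in\CM$, and $\Delta_s(\tilde f)<\infty$.
\end{enumerate}
Moreover, if (a) holds then $C^\star_s(f)\leq\sqrt{1+4K^4}$.
\end{theorem}

The norm in (a) may depend on $f$ and $\vec{A}$ in any way, and need not come from an inner product.\footnote{Some restriction is needed. For Stieltjes functions, \cite[Theorem 5]{cp26} shows that $\vec{f}_m$ is exactly optimal in a norm that depends on $\vec{b}$ and $m$.}
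For a nonzero Stieltjes function the shift is $s=\min\operatorname{supp}\mu$, so (a) holds exactly when $Q_s(f)<\infty$.
Property (a) fails for $z^{-\gamma}$ with $0<\gamma<1/2$, for $\sqrt z$, for $\log z$, and for $e^{-z}$.

One might blame these failures on the algorithm.
Our third theorem, proved in Section~\ref{sec:methods}, shows that the threshold $\gamma=1/2$ cannot be crossed by other Krylov methods either.
By a \emph{$k$-product Krylov method} we mean a deterministic rule that returns $p(\vec{A})\vec{b}$, where $p\in\Pol_k$ is a function of the moments $\vec{b}^*\vec{A}^j\vec{b}$, $0\leq j\leq 2k$, and of the eigenvalues of $\vec{A}$.
The moments are all the inner products available after $k$ products with $\vec{A}$.

\begin{theorem}\label{thm:methods}
Let $f(z)=\log z$, or $f(z)=z^{-\gamma}$ with $-1<\gamma<1/2$ and $\gamma\neq0$.
Fix any function $\nu:(0,\infty)\to(0,\infty)$, any $m\geq2$, and any $k\geq1$.
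For every $k$-product Krylov method and every $K<\infty$, there are a positive definite $\vec{A}$ and a vector $\vec{b}$ such that
\[
\|f(\vec{A})\vec{b}-p(\vec{A})\vec{b}\|_{\nu(\vec{A})}>K\min_{\vec{x}\in\Kry_m}\|f(\vec{A})\vec{b}-\vec{x}\|_{\nu(\vec{A})}.
\]
\end{theorem}

Although the exponential fails (a), our upper bound still removes the dependence on $\|\vec{A}\|_2$.

\begin{proposition}\label{prop:exp}
Let $\vec{A}$ be Hermitian positive definite, let $t>0$, and let $\theta_1$ be the smallest eigenvalue of $\vec{T}_m$.
Then
\[
C(e^{-tz},\vec{A},\vec{b},m,\|\cdot\|_{\vec{I}+t\vec{A}})^2\leq 1+\max\{m,\,1+t\theta_1\}.
\]
\end{proposition}

\subsection{Comparison of analysis strategies}

Both \cite{cp26} and this paper begin by splitting the error into the optimal error and a component in $\Kry_m$.
In \cite{cp26} the second component is bounded by the Cauchy--Schwarz inequality, in terms of the variation of one scalar function over the spectrum.
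For $z^{-\gamma}$ with $0<\gamma<1$ in the $\vec{A}$-norm, that function can vary by a factor of order $\kappa^{1-\gamma}$, so this argument does not give a constant.

We compute the component exactly.
A Carath\'eodory-type argument first reduces the problem to vectors with $m+1$ eigencomponents.
Such vectors serve as hard instances for CG in \cite{gre79} and for Lanczos-FA in \cite{cp26}, and we borrow their parametrization from \cite{cp26}.
We then expand the error in the Ritz vectors, which are orthogonal in every $(\vec{A}+s\vec{I})$-inner product.
This expresses $C^2-1$ as a weighted sum of values of $D_s^2$.
The key point is that the weights sum to less than one, whatever the spectrum.

For the converse results we again start from the hard instances of \cite{cp26}.
Their error vectors concentrate on two eigenvectors, so they can be used to test an arbitrary norm.

\subsection{Notation}

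For $\nu>0$ we write $\ip{\vec{x}}{\vec{y}}_\nu=\vec{x}^*\nu(\vec{A})\vec{y}$ and $\|\cdot\|_\nu$ for the associated norm.
For each distinct eigenvalue $\lambda$ of $\vec{A}$, the \emph{weight} $w_\lambda$ is the squared Euclidean norm of the component of $\vec{b}$ in the eigenspace of $\lambda$.
Thus
\[
\|h(\vec{A})\vec{b}\|_\nu^2=\sum_\lambda w_\lambda\nu(\lambda)|h(\lambda)|^2 .
\]
If at most $m$ weights are nonzero, then $\vec{f}_m$ is exact, so we assume that there are more.
We use the following standard facts \cite{gm09,saad92}.
The Ritz values $\theta_1<\dots<\theta_m$, which are the eigenvalues of $\vec{T}_m$, are the zeros of the unique monic polynomial $\pi_m$ of degree $m$ with
\begin{equation}\label{eq:orth}
\sum_\lambda w_\lambda\pi_m(\lambda)p(\lambda)=0\quad\text{for all }p\in\Pol_{m-1}.
\end{equation}
Also $\vec{f}_m=q(\vec{A})\vec{b}$, where $q\in\Pol_{m-1}$ interpolates $f$ at the Ritz values.
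With square brackets denoting divided differences \cite{deboor}, the error function is
\begin{equation}\label{eq:error}
e(z):=f(z)-q(z)=\pi_m(z)\,f[\theta_1,\dots,\theta_m,z].
\end{equation}
From now on $f$ is smooth, so its divided differences are continuous in the nodes, which may be repeated.
We define
\[
\DD(f):=\big\{\,z\mapsto f[\xi_1,\dots,\xi_k,z] \;:\; k\geq0,\ \xi_1,\dots,\xi_k>0\,\big\}.
\]
If $f\in\CM$, then every $F\in\DD(f)$ is zero-free, strictly monotone, and tends to $0$ at infinity.
We will also use $D_s$ in the form
\begin{equation}\label{eq:Dsplit}
D_s(F;x,\theta)=\left|\frac{F(\theta)}{F(x)}\sqrt{\frac{\theta-x}{x+s}}-\Big(1-\frac{F(\theta)}{F(x)}\Big)\sqrt{\frac{x+s}{\theta-x}}\right| .
\end{equation}

\section{The upper bound}
\label{sec:upper}

In this section we prove that $C^\star_s(f)^2\leq1+\Delta_s(f)^2$.
We reduce to $m+1$ eigenvalues, compute the optimality ratio in that case, and relate the resulting divided differences to the functions $S_\tau f$.

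\begin{lemma}\label{lem:reduce}
Fix $f$, $\vec{A}$, $\vec{b}$, $m$, $\nu$, and $K\geq1$.
Suppose that $C(f,\vec{A},\vec{b}',m,\|\cdot\|_\nu)\leq K$ for every $\vec{b}'$ that has exactly $m+1$ nonzero weights and the same Ritz values as $\vec{b}$.
Then $C(f,\vec{A},\vec{b},m,\|\cdot\|_\nu)\leq K$.
\end{lemma}

\begin{proof}
Keep $\pi_m$ fixed, and let $W$ be the cone of nonnegative vectors $(w_\lambda)$ that satisfy the $m$ linear equations \eqref{eq:orth}.
Suppose $w\in W$ has at least $m+2$ nonzero entries.
Then the equations have a nonzero real solution $v$, supported on those entries, with $\sum_\lambda v_\lambda=0$.
Moving from $w$ in the directions $\pm v$ until an entry vanishes writes $w$ as a convex combination of two elements of $W$ with smaller support.
By induction, the weight vector of $\vec{b}$ is a finite sum of vectors $w'\in W$, each with at most $m+1$ nonzero entries.

We claim that for each summand $w'$ and each $p\in\Pol_{m-1}$,
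\[
\sum_\lambda w'_\lambda\nu(\lambda)|e(\lambda)|^2\leq K^2\sum_\lambda w'_\lambda\nu(\lambda)|f(\lambda)-p(\lambda)|^2 .
\]
If $w'$ has $m+1$ nonzero entries, a vector $\vec{b}'$ with these weights has the same polynomial $\pi_m$, and hence the same error function $e$.
The claim is then the hypothesis.
If $w'$ has at most $m$ nonzero entries, \eqref{eq:orth} forces $\pi_m$ to vanish on its support, so the left side is zero by \eqref{eq:error}.
Adding these inequalities and minimizing over $p$ proves the lemma.
\end{proof}

Now let $\lambda_0<\dots<\lambda_m$ be eigenvalues of $\vec{A}$ with unit eigenvectors $\vec{u}_0,\dots,\vec{u}_m$.
Put $\ell(z):=\prod_i(z-\lambda_i)$ and $\omega_i:=\ell'(\lambda_i)$, and abbreviate
\[
h[\boldsymbol\lambda]:=h[\lambda_0,\dots,\lambda_m]=\sum_{i=0}^m\frac{h(\lambda_i)}{\omega_i}.
\]
After scaling, any vector with exactly $m+1$ nonzero weights can be written, for suitable $\lambda_i$ and $\vec{u}_i$, as
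\begin{equation}\label{eq:b}
\vec{b}=\sum_{i=0}^m\frac{\vec{u}_i}{\sqrt{g_i}\,\omega_i},
\qquad g_i>0,\qquad \sum_{i=0}^m g_i=1.
\end{equation}
The next lemma restates \cite[Lemmas 8 and 9]{cp26}.
We include the short proof.

\begin{lemma}\label{lem:param}
For $\vec{b}$ as in \eqref{eq:b} and any function $h$,
\begin{equation}\label{eq:param}
\frac{\pi_m(z)}{\ell(z)}=\sum_{i=0}^m\frac{g_i}{z-\lambda_i},
\qquad
\vec{b}^*\pi_m(\vec{A})h(\vec{A})\vec{b}=h[\boldsymbol\lambda].
\end{equation}
In particular, $\lambda_0<\theta_1<\lambda_1<\dots<\theta_m<\lambda_m$.
Moreover,
\begin{equation}\label{eq:opt}
\min_{\vec{x}\in\Kry_m}\|f(\vec{A})\vec{b}-\vec{x}\|_\nu^2=\frac{f[\boldsymbol\lambda]^2}{G},
\qquad G:=\sum_{i=0}^m\frac{g_i}{\nu(\lambda_i)}.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $\ell(z)\sum_i g_i/(z-\lambda_i)$ is monic of degree $m$ and equals $g_i\omega_i$ at $\lambda_i$.
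It therefore satisfies the second identity in \eqref{eq:param}.
As $p[\boldsymbol\lambda]=0$ for $p\in\Pol_{m-1}$, it satisfies \eqref{eq:orth}, so it is $\pi_m$.
Interlacing follows because the $\omega_i$ alternate in sign.
By \eqref{eq:param}, the vector $\nu(\vec{A})^{-1}\pi_m(\vec{A})\vec{b}$ is $\nu$-orthogonal to $\Kry_m$, has squared $\nu$-norm $G$, and has $\nu$-inner product $f[\boldsymbol\lambda]$ with $f(\vec{A})\vec{b}$.
Since $\Kry_m$ has codimension one in the span of the $\vec{u}_i$, this gives \eqref{eq:opt}.
\end{proof}

The following identity is the main step of the upper bound.

\begin{lemma}\label{lem:identity}
Let $\vec{b}$ be as in \eqref{eq:b}, let $s\geq0$, and put $F(z):=f[\lambda_1,\dots,\lambda_m,z]$.
If $F(\lambda_0)\neq0$, then
\[
C(f,\vec{A},\vec{b},m,\|\cdot\|_{\vec{A}+s\vec{I}})^2=1+\sum_{j=1}^m\alpha_j\,D_s(F;\lambda_0,\theta_j)^2,
\]
where the $\alpha_j$ are positive, do not depend on $f$, and satisfy $\sum_j\alpha_j<1$.
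\end{lemma}

\begin{proof}
Let $\nu(z)=z+s$ and $\vec{e}=e(\vec{A})\vec{b}$, and let $\vec{P}$ be the $\nu$-orthogonal projector onto $\Kry_m$.
The vector $\vec{e}-\vec{P}\vec{e}$ is the optimal error, and $f[\boldsymbol\lambda]=F(\lambda_0)$.
So by \eqref{eq:opt}, the ratio $C$ satisfies
\begin{equation}\label{eq:pyth}
C^2=1+\frac{G\,\|\vec{P}\vec{e}\|_\nu^2}{F(\lambda_0)^2}.
\end{equation}
We will use the partial fraction expansion
\begin{equation}\label{eq:secular}
\frac{\ell(z)}{\pi_m(z)}=z+\text{const}+\sum_{j=1}^m\frac{c_j}{\theta_j-z},
\qquad c_j:=-\frac{\ell(\theta_j)}{\pi_m'(\theta_j)}.
\end{equation}

\emph{Step 1: An orthogonal basis.}
Let $l_j(z):=\pi_m(z)/(z-\theta_j)$ and $\vec{y}_j:=l_j(\vec{A})\vec{b}$.
The function $\nu(z)l_k(z)/(z-\theta_j)$ differs from $\nu(\theta_j)l_k(\theta_j)/(z-\theta_j)$ by an element of $\Pol_{m-1}$.
The divided difference of $1/(z-\theta_j)$ on $\boldsymbol\lambda$ is $-1/\ell(\theta_j)$.
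Hence \eqref{eq:param} gives
\[
\ip{\vec{y}_j}{\vec{y}_k}_\nu=-\frac{(\theta_j+s)\,l_k(\theta_j)}{\ell(\theta_j)}
=\begin{cases}(\theta_j+s)/c_j,&k=j,\\ 0,&k\neq j.\end{cases}
\]
So $c_j>0$, and the $\vec{y}_j$ form a $\nu$-orthogonal basis of $\Kry_m$.

\emph{Step 2: The coefficients of the error.}
Since $e(\theta_j)=0$, we have
\[
\frac{\nu(z)e(z)}{z-\theta_j}=e(z)+(\theta_j+s)\,e[\theta_j,z].
\]
Divided differences of $e$ and $f$ of order at least $m$ agree.
Therefore \eqref{eq:param} gives
\[
\ip{\vec{y}_j}{\vec{e}}_\nu=F(\lambda_0)+(\theta_j+s)F[\lambda_0,\theta_j]
=\frac{(\theta_j+s)F(\theta_j)-(\lambda_0+s)F(\lambda_0)}{\theta_j-\lambda_0}.
\]
Summing $|\ip{\vec{y}_j}{\vec{e}}_\nu|^2/\|\vec{y}_j\|_\nu^2$ over $j$ and using \eqref{eq:D}, we find
\begin{equation}\label{eq:Pe}
\frac{\|\vec{P}\vec{e}\|_\nu^2}{F(\lambda_0)^2}=(\lambda_0+s)\sum_{j=1}^m\beta_j\,D_s(F;\lambda_0,\theta_j)^2,
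\qquad
\beta_j:=\frac{c_j}{(\theta_j-\lambda_0)(\theta_j+s)}>0.
\end{equation}

\emph{Step 3: The sum of the weights.}
The left side of \eqref{eq:secular} vanishes at $z=\lambda_0$.
By \eqref{eq:param}, it equals $-1/G$ at $z=-s$.
Subtracting the two evaluations gives
\[
\frac1G=(\lambda_0+s)\Big(1+\sum_{j=1}^m\beta_j\Big).
\]
Together with \eqref{eq:pyth} and \eqref{eq:Pe}, this proves the lemma with $\alpha_j=\beta_j/(1+\sum_k\beta_k)$.
\end{proof}

It remains to understand the functions $F$ that occur in Lemma~\ref{lem:identity}.
The limit in the next proof is the one behind the Post--Widder inversion formula \cite{widder}.

\begin{lemma}\label{lem:shift}
If $f\in\CM$ and $s\geq0$, then $\sup_{F\in\DD(f)}\delta_s(F)=\Delta_s(f)$.
\end{lemma}

\begin{proof}
For $F$ positive or identically zero, the statement $\delta_s(F)\leq\delta$ means
\[
|(\theta+s)F(\theta)-(x+s)F(x)|\leq\delta\,F(x)\sqrt{(x+s)(\theta-x)}
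\quad\text{for all }0<x<\theta .
\]
These inequalities are preserved by averages and by pointwise limits.

The Hermite--Genocchi formula \cite{deboor}, applied to \eqref{eq:cm}, gives
\[
(-1)^kf[\xi_1,\dots,\xi_k,z]
=\int_{(0,\infty)}\int_{\substack{\tau_i\geq0\\ \sum_i\tau_i<t}}
e^{-\sum_i\xi_i\tau_i}\,e^{-(t-\sum_i\tau_i)z}\dd\tau_1\cdots\mathrm{d}\tau_k\dd\sigma(t).
\]
Exchanging the integrals yields
\begin{equation}\label{eq:mixture}
(-1)^k\xi_1\cdots\xi_k\,f[\xi_1,\dots,\xi_k,z]=\E\,(S_Tf)(z),
\end{equation}
where $T$ is a sum of independent exponential random variables with rates $\xi_1,\dots,\xi_k$.
Hence $\delta_s(F)\leq\Delta_s(f)$ for all $F\in\DD(f)$.

Conversely, suppose $\tau>0$ is not an atom of $\sigma$.
Take $\xi_i=k/\tau$ for all $i$ and let $k\to\infty$.
Then $T\to\tau$ in probability, and $\tau'\mapsto (S_{\tau'}f)(z)$ is continuous at $\tau$.
Also $0\leq (S_Tf)(z)\leq e^{Tz}f(z)$, and $\E\,e^{2Tz}=(1-2z\tau/k)^{-k}$ is bounded for large $k$.
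By uniform integrability, \eqref{eq:mixture} converges to $(S_\tau f)(z)$.
Thus $\delta_s(S_\tau f)\leq\sup_{F\in\DD(f)}\delta_s(F)$.
This extends to all $\tau\geq0$, because $(S_\tau f)(z)$ is right-continuous in $\tau$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
Lemmas~\ref{lem:identity} and~\ref{lem:shift} give $C^2\leq1+\Delta_s(f)^2$ for every vector with exactly $m+1$ nonzero weights.
Lemma~\ref{lem:reduce} extends the bound to all $\vec{b}$.
\end{proof}

For the exponential we estimate $D_s$ directly.

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Replace $\vec{A}$ by $t\vec{A}$, so that $f(z)=e^{-z}$ and $s=1$.
By Lemmas~\ref{lem:reduce} and~\ref{lem:identity}, it suffices to bound $D_1(F;x,x+d)$ for $d>0$, where $F(z)=(-1)^mf[\lambda_1,\dots,\lambda_m,z]$ and $0<x<\theta_1<\lambda_1$.
The Hermite--Genocchi formula gives
\[
F(x+d)=\int_0^1e^{-du}\,m(1-u)^{m-1}h(u)\dd u,
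\qquad
h(u)=\frac{e^{-x}}{m!}\,\E\,e^{-(1-u)(\Lambda-x)},
\]
where $\Lambda$ is a uniformly random convex combination of $\lambda_1,\dots,\lambda_m$.
Since $\Lambda>x$, the function $h$ is increasing.
By Chebyshev's inequality for monotone functions,
\[
\frac{F(x+d)}{F(x)}\leq\int_0^1e^{-du}\,m(1-u)^{m-1}\dd u\leq\min\{1,m/d\}\leq\sqrt{m/d}.
\]
Also $0\leq 1-F(x+d)/F(x)\leq1-e^{-d}\leq\sqrt d$.
So \eqref{eq:Dsplit} is the difference of two nonnegative terms, which are at most $\sqrt m$ and $\sqrt{1+\theta_1}$ respectively.
\end{proof}

\section{The lower bound}
\label{sec:lower}

As in \cite[\S3]{cp26}, we let all but two of the parameters $g_i$ in \eqref{eq:b} tend to zero.
We record the limit of the error vector itself, because Section~\ref{sec:norms} measures it in an arbitrary norm.

\begin{lemma}\label{lem:two}
Let $x<y$ and $\xi_1,\dots,\xi_{m-1}$ be $m+1$ distinct eigenvalues of $\vec{A}$, and put $F(z):=f[\xi_1,\dots,\xi_{m-1},z]$.
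Let $\vec{b}$ be the vector \eqref{eq:b} on these eigenvalues, where we now index by eigenvalue.
\begin{enumerate}
\item The vectors $g_x^{-1/2}F[x,y]\,\vec{u}_x$ and $g_y^{-1/2}F[x,y]\,\vec{u}_y$ have the form $f(\vec{A})\vec{b}-\vec{x}$ with $\vec{x}\in\Kry_m$.
\item Let $\theta\in(x,y)$ and $a:=(\theta-x)/(y-x)$.
If $g_x\to a$ and $g_y\to1-a$, then
\begin{equation}\label{eq:limit}
f(\vec{A})\vec{b}-\vec{f}_m\;\longrightarrow\;\sqrt a\,F[x,\theta]\,\vec{u}_x+\sqrt{1-a}\,F[\theta,y]\,\vec{u}_y .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If $p\in\Pol_{m-1}$ interpolates $f$ at every node except $\lambda_i$, then $f(\lambda_i)-p(\lambda_i)=\omega_if[\boldsymbol\lambda]$.
Since $f[\boldsymbol\lambda]=F[x,y]$, this proves the first claim.

By \eqref{eq:error} and \eqref{eq:param}, the coefficient of $\vec{u}_i$ in the Lanczos-FA error is $\sqrt{g_i}\,f[\theta_1,\dots,\theta_m,\lambda_i]$.
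In the stated limit the other $g_i$ tend to zero, and \eqref{eq:param} shows that
\[
\pi_m(z)\to\big(a(z-y)+(1-a)(z-x)\big)\prod_i(z-\xi_i)=(z-\theta)\prod_i(z-\xi_i).
\]
So the Ritz values converge to $\theta,\xi_1,\dots,\xi_{m-1}$, which gives \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
Let $\nu(z)=z+s$, and apply Lemma~\ref{lem:two} to a diagonal matrix.
By \eqref{eq:limit} and \eqref{eq:opt},
\begin{align*}
C^\star_s(f)^2
&\geq\frac{a\nu(x)F[x,\theta]^2+(1-a)\nu(y)F[\theta,y]^2}{F[x,y]^2}\Big(\frac a{\nu(x)}+\frac{1-a}{\nu(y)}\Big)\\
&=1+\frac{a(1-a)\big(\nu(x)F[x,\theta]-\nu(y)F[\theta,y]\big)^2}{\nu(x)\nu(y)F[x,y]^2},
\end{align*}
where the equality uses $F[x,y]=aF[x,\theta]+(1-a)F[\theta,y]$.
Now let $y\to\infty$.
Since $F$ vanishes at infinity,
\[
\nu(y)F[\theta,y]\to-F(\theta),\qquad \nu(y)F[x,y]\to-F(x),\qquad a(1-a)\nu(y)\to\theta-x .
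\]
The lower bound therefore tends to
\[
1+\frac{(\theta-x)\big(\nu(x)F[x,\theta]+F(\theta)\big)^2}{\nu(x)F(x)^2}=1+D_s(F;x,\theta)^2 .
\]
By continuity, we may drop the requirement that $x$ and the $\xi_i$ be distinct.
Thus $C^\star_s(f)^2\geq1+\delta_s(F)^2$ for every $F\in\DD(f)$, and Lemma~\ref{lem:shift} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For $0<x<\theta$ and $F>0$ we have
\[
D_s(F;x,\theta)=\frac{|\varphi-1|}{\sqrt{r-1}},
\qquad
r:=\frac{\theta+s}{x+s},
\qquad
\varphi:=\frac{(\theta+s)F(\theta)}{(x+s)F(x)}.
\]

\emph{Powers.}
Here $s=0$ and $\mathrm{d}\sigma(t)=t^{\gamma-1}\dd t/\Gamma(\gamma)$, so
\[
z\,(S_\tau f)(z)=\frac1{\Gamma(\gamma)}\int_0^\infty(\tau+v/z)^{\gamma-1}e^{-v}\dd v .
\]
The quotient $(\tau+v/\theta)/(\tau+v/x)$ lies in $[1/r,1]$.
Hence, for $F=S_\tau f$, the number $\varphi$ lies between $1$ and $r^{1-\gamma}$, and it equals $r^{1-\gamma}$ when $\tau=0$.
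This proves the formula.
If $\gamma<1/2$, letting $r\to\infty$ shows that the supremum is infinite.
If $\gamma\geq1$, then
\[
(1-r^{1-\gamma})^2\leq1-r^{1-\gamma}\leq(\gamma-1)(r-1).
\]
If $1/2\leq\gamma\leq1$, concavity gives $r^{1-\gamma}-1\leq2(1-\gamma)(\sqrt r-1)\leq2(1-\gamma)\sqrt{r-1}$, and $1+4(1-\gamma)^2\leq1/\gamma$.

\emph{Stieltjes functions.}
Here $(S_\tau f)(z)=\int e^{-\tau t}(z+t)^{-1}\dd\mu(t)$, and a direct calculation gives
\[
D_s(S_\tau f;x,\theta)=\sqrt{r-1}\int\frac{t-s}{t+\theta}\dd P_\tau(t),
\]
where $P_\tau$ is the probability measure proportional to $e^{-\tau t}(x+t)^{-1}\dd\mu(t)$.
The integrand is nonnegative and increasing on the support of $\mu$, while $e^{-\tau t}$ is nonincreasing.
By Chebyshev's inequality the integral is largest at $\tau=0$, so $\Delta_s(f)=\delta_s(f)$.

For $F=f$ we have $1\leq\varphi\leq r$ and $Q_s(f)=\sup\varphi/\sqrt r$.
From $(\varphi-1)/(r-1)\leq\varphi/r$ we get $\delta_s(f)\leq Q_s(f)$.
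In the other direction, the Cauchy--Schwarz inequality gives $\varphi\leq1+\delta_s(f)\sqrt{r-1}\leq C^\star_s(f)\sqrt r$.
\end{proof}

\section{The lower bound for arbitrary norms}
\label{sec:norms}

We now prove Theorem~\ref{thm:class}.
Lemma~\ref{lem:two} turns hypothesis (a) into two inequalities that hold for every function in $\DD(f)$.
These inequalities survive positive combinations and limits, and we construct combinations that converge to $1/(z+s)$.
That function fixes the relative norms of the eigenvectors up to a constant.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Negating $f$ or adding a constant to it does not change the optimality ratio.
So (b) implies (a) by Theorem~\ref{thm:exact}.
Assume (a).

\emph{Step 1: Two inequalities.}
Fix $0<x<y$.
We claim that there is a number $\rho=\rho(x,y)>0$ such that, for all $F\in\DD(f)$ and $\theta\in(x,y)$,
\begin{align}
|F(x)-F(\theta)|&\leq K\rho\,\sqrt{\frac{\theta-x}{y-\theta}}\;|F(x)-F(y)|,\label{eq:L}\\
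|F(\theta)-F(y)|&\leq \frac K\rho\,\sqrt{\frac{y-\theta}{\theta-x}}\;|F(x)-F(y)|.\label{eq:R}
\end{align}
Call $F$ generic if its nodes $\xi_i$ are distinct from one another and from $x$ and $y$.
For generic $F$, take any diagonal $\vec{A}$ whose eigenvalues include all these points, and take the norm given by (a).
By Lemma~\ref{lem:two}, the vector on the right of \eqref{eq:limit} has norm at most
\[
K\,|F[x,y]|\,\min\Big\{\frac{\vvvert\vec{u}_x\vvvert}{\sqrt a},\ \frac{\vvvert\vec{u}_y\vvvert}{\sqrt{1-a}}\Big\}.
\]
The same is true with $-\vec{u}_y$ in place of $\vec{u}_y$.
By the triangle inequality, each of the two terms in \eqref{eq:limit} obeys this bound separately.
This gives \eqref{eq:L} and \eqref{eq:R} with $\rho=\vvvert\vec{u}_y\vvvert/\vvvert\vec{u}_x\vvvert$.

Since $f$ is analytic and not a polynomial, $F$ is not constant on $[x,y]$.
It follows that $F(x)\neq F(y)$, and that the values of $\rho$ that work for $F$ form a compact interval in $(0,\infty)$.
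Any two of these intervals meet, because one matrix $\vec{A}$ can contain the nodes of two generic functions.
Hence they all have a common point.
The claim for non-generic $F$ follows by continuity.

\emph{Step 2: A cone.}
We have just seen that, for $m\geq1$, no divided difference of $f$ on nodes $\lambda_0<\dots<\lambda_m$ vanishes.
The set of such nodes is connected, so these divided differences have a fixed sign $\epsilon_m$, and $\epsilon_mf^{(m)}\geq0$.
In particular, every $F\in\DD(f)$ is monotone.

Let $\Cone$ be the set of nonincreasing functions on $(0,\infty)$ that satisfy \eqref{eq:L} and \eqref{eq:R} for all $x<\theta<y$, with the numbers $\rho(x,y)$ chosen above.
It contains $F$ or $-F$ for each $F\in\DD(f)$.
For nonincreasing functions the inequalities are linear.
So $\Cone$ is closed under positive combinations, addition of constants, and pointwise limits.

Given a strictly decreasing $F\in\Cone$, we can choose $\theta$ so that $F(\theta)$ is the average of $F(x)$ and $F(y)$.
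For $F(z)=-z$ this gives $(\theta-x)/(y-\theta)=1$, and for $F(z)=1/(z+s)$ it gives $(\theta-x)/(y-\theta)=(x+s)/(y+s)$.
Therefore
\begin{align}
-z\in\Cone\quad&\Longrightarrow\quad \frac1{2K}\leq\rho(x,y)\leq2K,\label{eq:rholin}\\
\frac1{z+s}\in\Cone\quad&\Longrightarrow\quad \frac1{2K}\leq\rho(x,y)\sqrt{\frac{x+s}{y+s}}\leq2K.\label{eq:rhores}
\end{align}

\emph{Step 3: The signs eventually alternate.}
Suppose that all the $\epsilon_m$ are equal, say to $+1$.
Infinitely many Taylor coefficients of $f$ at $1$ are then positive, so Taylor's formula shows that $f$ grows faster than every power.
As $R\to\infty$,
\[
R-\frac{R^2}{f(R)}f[R,z]=-\frac{Rz}{R-z}+\frac{R^2f(z)}{f(R)(R-z)}\longrightarrow-z .
\]
Thus $-z\in\Cone$, and \eqref{eq:rholin} applies.
Use \eqref{eq:R} with $F=f$, $x=1$, $\theta\geq2$, and $y=(1+\eta)\theta$, where $\eta=1/(32K^4)$.
It gives $f(y)-f(\theta)\leq\frac12(f(y)-f(1))$, that is,
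\[
f((1+\eta)\theta)-f(1)\leq2\big(f(\theta)-f(1)\big).
\]
So $f$ has polynomial growth, which is a contradiction.

Hence $\epsilon_{k+1}=-\epsilon_k$ for some $k\geq1$.
A nonnegative, nonincreasing, nonconstant function on $(0,\infty)$ cannot be concave.
Applying this to $\epsilon_kf^{(k)}$ gives $\epsilon_{k+2}=-\epsilon_{k+1}$.
By induction, $\epsilon_kf^{(k)}$ is completely monotone.
It therefore extends analytically to the right half-plane, so $s\geq0$.

\emph{Step 4: The shift $s$ is finite, and $1/(z+s)\in\Cone$.}
For $i\geq0$, let $F_i(z):=\epsilon_{k+i}f[1,\dots,1,z]$, where the node $1$ appears $k+i$ times.
Each $F_i$ is nonnegative and lies in $\Cone$.
With $a_i:=F_i(1)=|f^{(k+i)}(1)|/(k+i)!$, the recurrence for divided differences reads
\begin{equation}\label{eq:rec}
F_i(z)+(z-1)F_{i+1}(z)=a_i .
\end{equation}
The series $\sum_ia_iu^i$ has radius of convergence $1+s$.
For $0<u<1+s$, the series $\sum_iu^iF_i(z)$ also converges for every $z>0$.
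Indeed, $F_i(z)\leq a_i$ for $z\geq1$, and $F_i(z)=\sum_{l\geq0}a_{i+l}(1-z)^l$ for $z<1$.

Let $v_0=1,v_1,v_2,\dots$ be positive numbers with $v_i=O(u^i)$ for some $u<1+s$, and put
\[
\Psi:=\sum_{i\geq0}v_iF_{i+1}\in\Cone,\qquad Z:=\sum_{i\geq0}v_ia_i .
\]
Multiplying \eqref{eq:rec} by $v_i$ and summing gives
\begin{equation}\label{eq:sum}
\sum_{i\geq0}\Big(z-1+\frac{v_{i+1}}{v_i}\Big)v_iF_{i+1}(z)=Z-F_0(z).
\end{equation}

Suppose that $s=\infty$, and take $v_i=R^i$.
Then $\Psi(z)=(Z-F_0(z))/(z-1+R)$, and $Z/R\to\infty$ as $R\to\infty$.
Hence $R^2\Psi(z)/Z-R\to1-z$, so $-z\in\Cone$.
By \eqref{eq:rholin} and \eqref{eq:L},
\[
F_0(x)-F_0(\theta)\leq2K^2\sqrt{\frac{\theta-x}{y-\theta}}\,F_0(x).
\]
Letting $y\to\infty$ shows that $F_0$ is constant.
Then $f$ is a polynomial, contrary to assumption.

So $s<\infty$.
We choose the $v_i$ to force $Z$ to be large, a device familiar from Patterson's treatment of Poincar\'e series \cite{patterson}.
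For $0<\varepsilon<1$, let $v_{i+1}/v_i$ equal $1+s+\varepsilon$ for $i<J$ and $1+s-\varepsilon$ for $i\geq J$.
Since $\sum_ia_i(1+s+\varepsilon)^i$ diverges, we can choose $J$ so that $Z\geq1/\varepsilon$.
For $z>\varepsilon$, \eqref{eq:sum} gives
\[
\frac{1-\varepsilon F_0(z)}{z+s+\varepsilon}\leq\frac{\Psi(z)}{Z}\leq\frac1{z+s-\varepsilon}.
\]
Letting $\varepsilon\to0$ shows that $1/(z+s)\in\Cone$.

\emph{Step 5: Conclusion.}
By \eqref{eq:rhores} and \eqref{eq:R}, every $F\in\Cone$ satisfies
\begin{equation}\label{eq:R2}
F(\theta)-F(y)\leq2K^2\sqrt{\frac{x+s}{\theta-x}}\,\big(F(x)-F(y)\big).
\end{equation}
Fix $x$, and choose $\theta$ so large that the factor on the right is at most $1/2$.
Then $F(y)\geq2F(\theta)-F(x)$ for all $y>\theta$.
Since $f$ or $-f$ lies in $\Cone$, the function $f$ has a finite limit at infinity.
After changing its sign and adding a constant, we may assume that $f$ decreases to $0$.
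The concavity argument of Step 3 now starts from $f$ itself, and shows that $f\in\CM$.

Let $F\in\DD(f)$, with its sign chosen so that $F>0$.
Let $y\to\infty$ in \eqref{eq:R2}, and also in \eqref{eq:L} using \eqref{eq:rhores}.
We obtain
\[
0\leq\frac{F(\theta)}{F(x)}\sqrt{\frac{\theta-x}{x+s}}\leq2K^2,
\qquad
0\leq\Big(1-\frac{F(\theta)}{F(x)}\Big)\sqrt{\frac{x+s}{\theta-x}}\leq2K^2 .
\]
By \eqref{eq:Dsplit}, $\delta_s(F)\leq2K^2$.
Lemma~\ref{lem:shift} gives $\Delta_s(f)\leq2K^2$, and Theorem~\ref{thm:exact} gives $C^\star_s(f)\leq\sqrt{1+4K^4}$.
\end{proof}

\section{The lower bound for other Krylov methods}
\label{sec:methods}

The proof of Theorem~\ref{thm:methods} uses the standard technique of matching moments.
We construct two vectors that the method cannot distinguish.
In the norm $\|\cdot\|_\nu$, each is concentrated on two eigenvalues of size about $L$, but the two pairs are different.
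Much smaller and much larger eigenvalues are added to make the moments agree.

\begin{proof}[Proof of Theorem~\ref{thm:methods}]
Suppose that some method is within a factor $K$ of the optimal error on every instance.
Since $\Kry_2\subset\Kry_m$, we may take $m=2$.

\emph{Step 1: The two instances.}
Let $j$ be the smallest integer with $0\leq j<2k-2$ and $\liminf_{y\to\infty}\nu(y)/y^{j+1}=0$.
If there is none, let $j=2k-2$.
In either case,
\begin{equation}\label{eq:nugrowth}
j\geq1\quad\Longrightarrow\quad\liminf_{y\to\infty}\nu(y)/y^j>0 .
\end{equation}
Let $L\geq2j+1$ and $R\geq8L$, and put
\[
X:=\{1,\dots,j\}\cup\{L,2L,3L,4L\}.
\]
By the choice of $j$, there is a set $Y\subset[R,\infty)$ of $2k-2-j$ points, each at least twice the previous one, such that $\nu(y)\leq y^{j+1}/R$ on $Y$.
On the $2k+2$ points of $X\cup Y$, define
\[
\chi(x):=\frac{\prod_{y\in Y}(-y)}{\prod_{x'\in (X\cup Y)\setminus\{x\}}(x-x')}.
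\]
These numbers are proportional to the coefficients of a divided difference of order $2k+1$.
They therefore alternate in sign, and $\sum_x\chi(x)x^l=0$ for $0\leq l\leq2k$.

Let $w^+$ and $w^-$ be the positive and negative parts of $\chi$.
Add to both the weight $R^{-3}/\nu(iR)$ at each of the points $iR$, $1\leq i\leq k+1$.
Let $\vec{A}$ be the diagonal matrix whose eigenvalues are all the points used, and let $\vec{b}_\pm$ have the weights $w^\pm$.
The moments of $\vec{b}_+$ and $\vec{b}_-$ agree through order $2k$.
So the method selects the same polynomial $p=p_R$ for both.

We let $R\to\infty$ with $L$ fixed.
For $y\in Y$ we have $|\chi(y)|=O(y^{-j-3})$, because $y'/|y-y'|\leq2$ for distinct $y,y'\in Y$.
For $x\in X$, the number $\chi(x)$ tends to $\prod_{x'\in X\setminus\{x\}}(x-x')^{-1}$.
This limit has modulus at most $(L/2)^{-4}$ if $x\leq j$, and at least $(4L)^{-j-3}$ if $x\geq L$.

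\emph{Step 2: The optimal errors.}
Each of $w^\pm$ is nonzero at exactly two of the points $L,2L,3L,4L$.
Approximate $f$ by its linear interpolant at those two points.
Put $B:=1+\max_{1\leq i\leq4}|f(iL)|$.
At the points $1,\dots,j$ the interpolation error is at most a constant times $B$.
At a point $y\geq R$ it is $O(y)$, because $f(y)=O(y)$.
Hence the points of $Y$ and the points $iR$ contribute $O(1/R)$ to the squared $\nu$-norm of the error.
It follows that
\begin{equation}\label{eq:optsmall}
\limsup_{R\to\infty}\ \min_{\vec{x}\in\Kry_2(\vec{A},\vec{b}_\pm)}\|f(\vec{A})\vec{b}_\pm-\vec{x}\|_\nu^2\leq c\,j\,B^2L^{-4},
\end{equation}
where $c$ does not depend on $L$.

\emph{Step 3: The error of the method.}
By \eqref{eq:optsmall}, the errors of the method stay bounded as $R\to\infty$.
The weights at the points $iR$ then force $p_R(iR)=O(R^{3/2})$ for $1\leq i\leq k+1$.
Since $p_R\in\Pol_k$, its coefficient of $z^l$ is $O(R^{3/2-l})$, which tends to zero for $l\geq2$.
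Therefore
\[
p_R(L)-2p_R(2L)+p_R(3L)\to0 .
\]
Put $d:=f(L)-2f(2L)+f(3L)$.
At one of the points $L,2L,3L$ we must have $|f-p_R|\geq|d|/4-o(1)$.
That point has weight at least $(4L)^{-j-3}-o(1)$ in one of the two instances.
Comparing with \eqref{eq:optsmall} gives
\[
\frac{d^2}{16}\,(4L)^{-j-3}\min_{1\leq i\leq3}\nu(iL)\leq K^2c\,j\,B^2L^{-4}.
\]
If $j=0$ this is impossible, because $f$ is strictly convex or strictly concave, so that $d\neq0$.
If $j\geq1$, then \eqref{eq:nugrowth} shows that $Ld^2/B^2$ stays bounded as $L\to\infty$.
But this quantity has order $L/(\log L)^2$ for $f(z)=\log z$, and order $\min\{L,L^{1-2\gamma}\}$ for $f(z)=z^{-\gamma}$.
Since $\gamma<1/2$, both tend to infinity, which is a contradiction.
\end{proof}

\section*{AI statement}

This paper, including its proofs, was produced by an AI system.

\end{document}
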